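# The Price of Local Features in Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Wachi, Wei and Sui introduced a model of safe exploration in which safety is a generalized linear function of features that are visible only near the agent. Their guarantee adds the time to learn the whole safety model to the size of the safe region. We determine how far this sum can be reduced when the dynamics are reversible and the features of the initial safe set span $\mathbb R^d$. Let $n$ and $D$ bound the size and radius of the safe region, and let $k$ be the sensor range. Suppose that $t^\circ$ measurements in the initial set suffice to learn the whole model, while $\tau\le t^\circ$ suffice for the features that actually occur. Under mild conditions on these parameters, every safe agent needs, in the worst case, order

$$n+\tau+\min\{t^\circ,\ \sqrt{d\tau D},\ nD/k\}$$

steps to find the best state. For linear models, an algorithm that is given these parameters attains this rate up to $d^{o(1)}$ and logarithmic factors. Smooth links with slope bounded away from zero add a $d^2$ term to its bound. In particular, there are corridors of length $n$ that take $n^{1+o(1)}$ steps when the feature map is known and $\Omega(n^{3/2})$ steps when it is sensed locally.

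## 1 Introduction

A robot that must never enter an unsafe state has to collect evidence before it moves. In the model of Wachi, Wei and Sui [1], it sees the feature vectors of nearby states and predicts their safety with a generalized linear model (GLM). Their Theorem 2 states that the SPO-LF algorithm is near-optimal for all but $t^*+|\bar Z_0(S_0)|$ steps. The first term is the time to learn the safety model in every direction. The second is the number of safely reachable states.

Learning every direction can be wasteful, because the states near the safety threshold may involve only a few of them. An agent that knew the feature map could measure just those directions and then walk through the safe region. It is natural to hope that a good agent with local sensing can do the same.

We show that it cannot. The agent finds out which directions matter only after it has left the places where they can be measured. It must either measure many directions in advance or keep walking back. We compute the cost of the best compromise, including its dependence on the sensor range, which [1] examines only experimentally.

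### Related Work

**Safe exploration.** Upper bounds for deterministic MDPs are known under Gaussian process assumptions [2, 3] and with local features [1]. For Lipschitz safety functions, Murali et al. [4] bound the number of transitions by the product of a diameter, the number of states and a per-state sample size. Shi et al. [5] prove a regret lower bound with an inverse-square dependence on a safety gap, for episodic problems with a given feature map. Zuo et al. [6] prove instance-dependent lower bounds for tabular episodic problems. These lower bounds do not involve local sensing, and we know of no earlier one that quantifies its cost in the model of [1].

**Experimental design and data reuse.** Our benchmark $\tau$ is a transductive design value in the sense of Fiez et al. [7]; see [8] for safety constraints. In that work, the targets are known in advance and measurements need no travel. Our algorithm borrows the multiplicative updates of online covering [9, 10] and the pessimistic estimators of Wigderson and Xiao [11]. Its design depends on the data, so fixed-design confidence widths do not apply [12]. We handle this by combining the description-length argument of Dwork et al. [13] with updates made only on mistakes, as in [14].

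**Graph exploration.** We bound travel by the packing argument for nearest-neighbor tours [15], which has also been applied to greedy mapping [16]. Exploration that stays close to a base is studied in [17].

### Our Contributions

We prove the lower bound displayed in the abstract (Theorem 1). It holds for randomized agents that may measure anywhere, already with a linear link and a known reward coefficient. For reversible dynamics and a spanning initial set, we give an algorithm that takes the problem parameters as input and, for linear links, matches this bound up to $d^{o(1)}$ and logarithmic factors (Theorem 2). Up to those factors, local sensing multiplies the known-map bound $n+\tau$ by at most $\sqrt d$. A one-row grid world attains this loss (Corollary 1).

## 2 Problem Formulation

We use the model of [1], with $N$ states, known deterministic transitions and a known threshold $h$. The reward $r$ and safety function $g$ take values in $[0,1]$, and a state $s$ is *safe* if $g(s)\ge h$. Each state has an initially unknown feature $\phi_s\in\mathbb R^d$ with $\|\phi_s\|\le1$.

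**Observations.** At time $t=0,1,\dots$, the agent receives noisy values of $r(s_t)$ and $g(s_t)$. It also *sees* $\phi_s$ for every $s$ in a set $\psi(s_t)$.

**Assumption 1.** The transitions form a connected undirected graph, and the agent may stay in place. The set $\psi(s)$ is the ball of integer radius $k\ge1$ around $s$.

**Safety model.** We normalize the slope of the link and the scale of the noise.

**Assumption 2.** We have $g(s)=\mu(u_s)$ with $u_s=\phi_s^\top\theta$, where $\theta$ is unknown and $\mu$ is known. A known closed interval $\mathcal I$ contains every $u_s$ and a point $u_h$ with $\mu(u_h)=h$. On $\mathcal I$, $0<\xi\le\dot\mu\le1$ and $|\ddot\mu|\le M$.

**Assumption 3.** The start $s_0$ lies in a known, connected, safe set $S_0$, called the *seed*, whose features span $\mathbb R^d$.

**Assumption 4.** Given the past, the noise in a safety measurement has a centered 1-sub-Gaussian law that depends only on the current state.

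The linear link has $\xi=1$ and $M=0$. A sufficiently rich seed is one of the two initializations proposed in [1].

**Goal.** Fix $\epsilon,\delta\in(0,1/8]$. Let $Z_\epsilon$ be the connected component of $s_0$ in $S_0\cup\{s:g(s)\ge h+\epsilon\}$, and define $Z_0$ likewise. Under Assumption 1, these are the sets $\bar Z_\epsilon(S_0)$ and $\bar Z_0(S_0)$ of [1].

An agent is *$\delta$-safe* on a class of instances if, on each of them, it ever visits an unsafe state with probability at most $\delta$. Our upper bound is on the time to visit all of $Z_\epsilon$. Our lower bound holds for the easier task of seeing its most rewarding state.

## 3 Preliminary: Defining the Cost of Certification

For a design $x\in\mathbb R_{\ge0}^{S_0}$, let $W(x)=\sum_{i\in S_0}x_i\phi_i\phi_i^\top$. With $\Delta_s=\max\{\epsilon,|g(s)-h|\}$, define for an instance $\mathcal M$

$$t^\circ(\mathcal M)=\min\{\|x\|_1: W(x)\succeq\epsilon^{-2}I\},$$

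$$\tau(\mathcal M)=\min\{\|x\|_1:\ \phi_s\phi_s^\top\preceq\Delta_s^2\,W(x)\text{ for all }s\notin S_0\}.$$

In a linear model, the first design estimates every direction with standard error at most $\epsilon$. The second estimates each state only as accurately as its classification requires. We always have $\tau(\mathcal M)\le t^\circ(\mathcal M)$ and $t^\circ(\mathcal M)\ge d/\epsilon^2$.

Let $\mathcal C(n,D,d,\tau,t^\circ)$, with $n,D,d$ positive integers and $\tau,t^\circ\ge1$, be the class of instances satisfying Assumptions 1–4 and the following conditions:

- $|Z_0|\le n$, and the feature dimension is at most $d$.
- In each of the graphs induced by $S_0$ and by $Z_\epsilon$, every state is within distance $D$ of $s_0$.
- $\tau(\mathcal M)\le\tau$ and $t^\circ(\mathcal M)\le t^\circ$.

We may assume $D\le n$. Our rate is

$$\Gamma=n+\tau+\Gamma_0,\qquad \Gamma_0=\min\{t^\circ,\ \sqrt{d\tau D},\ nD/k\}.$$

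**Relation to $t^*$.** The quantity $t^\circ$ plays the role of $t^*$ in [1], with one correction. As printed, $t^*$ grows like $1/\epsilon$. Its derivation bounds $\|\phi\|_{W^{-1}}$ by $\lambda_{\max}(W^{-1})$, where a square root is needed. Lemma 2(ii) below, with $q=1$ and $m=4/\epsilon^2$, shows that order $1/\epsilon^2$ is necessary even for fixed seed features.

## 4 Gated Corridors

We now construct the hard instances. The proofs of all lemmas are in the appendices.

Choose integers $b\ge1$, $J\ge0$, $P\ge\max\{k,Jk\}$ and $q\ge G:=bJ$, and a real $m\ge256$. Put

$$\Delta=\max\{\epsilon,2/\sqrt m\}\le\tfrac18,\qquad \alpha=\frac1{\Delta\sqrt m}\le\tfrac12 .$$

**Graph.** The seed consists of $s_0$ and *probes* $o_1,\dots,o_q$. It forms either a star centered at $s_0$ or a path starting at $s_0$. We attach $b$ paths, called *arms*, to $s_0$. Each arm has positions $1,\dots,P+(J+1)k$, so its length is at most $3P$.

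Positions $P+k,\dots,P+Jk$ are *gates*, and the last position is the *tip*. The $G$ gates carry distinct labels from $\{1,\dots,q\}$. At most one tip is the *goal*.

**Features.** Let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$.

| State | Feature |
|---|---|
| Probe $o_i$ | $\frac12e_0+\alpha e_i$ |
| Gate with label $i$ | $(\frac14+\Delta)e_0+\frac12e_i$ |
| Goal | $e_0$ |
| Any other state | $\frac12e_0$ |

**Reward and safety.** Both links are linear, all noise is independent standard Gaussian, and $h=1/4$. The reward coefficient is $e_0$, so the goal pays $1$ and every other state pays at most $1/2$.

The safety coefficient is either $e_0$ or one of $\theta^{(i)}=e_0-4\Delta e_i$. Under $e_0$, every state lies in $Z_\epsilon$. Passing to $\theta^{(i)}$ changes at most two safety values. The gate labeled $i$, if present, drops to $h-\Delta$. The probe $o_i$ drops by $4/\sqrt m$ and remains safe.

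Let $\mathcal F$ be the family of all these instances, over all labelings, choices of goal and safety coefficients.

**Lemma 1.** If $G\ge1$, every $\mathcal M\in\mathcal F$ has $\tau(\mathcal M)\le2Gm$ and $t^\circ(\mathcal M)\le6q\max\{m,4/\epsilon^2\}$. If $q=0$, then $\tau(\mathcal M)\le16$ and $t^\circ(\mathcal M)=4/\epsilon^2$.

**Lemma 2.** Let an agent be $\delta$-safe on $\mathcal F$, and suppose that one of the following holds:

- (i) $T=bP/2$.
- (ii) $b=J=1$ and $T=m/256$.
- (iii) $J\ge1$, $q\ge2G$ and $T=\min\{mq/4096,\ GP/4\}$.

Then on some instance in $\mathcal F$ with a goal and with $\theta=e_0$, the agent fails to see the goal by time $T$ with probability at least $1/2$.

Case (iii) is the central one. Measuring a constant fraction of the probes in advance costs order $mq$. Otherwise most gates force a return to the seed, at a total cost of order $GP$.

## 5 SE-OD Algorithm

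Our algorithm, *safe exploration with online design* (SE-OD), first takes a coarse set of measurements in all directions. It adds targeted measurements as new features appear. A parameter $\rho>0$ sets the balance between the two. In this section $d$ is the actual feature dimension; the final bound is increasing in $d$.

### 5.1 Online Design

By the Kiefer–Wolfowitz theorem [18], there is a distribution $\pi$ on $S_0$ with $\phi_i\phi_i^\top\preceq W(d\pi)$ for all $i\in S_0$. Let $\nu$ be a distribution on $S_0$ maximizing $\lambda_{\min}(W(\nu))$, and let $\upsilon$ be the uniform one. The design starts at $x^0=d(\pi+\nu+\upsilon)$.

A *request* $(s,\eta)$ is *met* if $\|\phi_s\|^2_{W(x)^{-1}}\le\rho\eta^2$. While it is not met, we make a *top-up*:

$$v=W(x)^{-1}\phi_s,\qquad \omega_i=\frac{(\phi_i^\top v)^2}{v^\top W(x)v},\qquad x_i\leftarrow x_i(1+\omega_i).\tag{1}$$

The increment $(x_i\omega_i)_i$ is a probability vector. If a $(d+1)$-th top-up is ever called for, the agent halts and stays in place.

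**Lemma 3.** Suppose that $\rho\ge\rho_0:=32\tau\ln(5n)/d$ and that every request has $\eta\ge\Delta_s/4$. Then the number $K$ of top-ups called for satisfies $K\le32\tau\ln(5n)/\rho\le d$. If also $\rho\ge16t^\circ/d$, then $K=0$.

A top-up may be spread over the whole seed. The next lemma replaces it by a visit to a single state.

**Lemma 4.** There is a deterministic online rule that maps distributions $p_1,p_2,\dots$ on $S_0$ to states $i_1,i_2,\dots\in S_0$ so that every prefix satisfies

$$\sum_l\phi_{i_l}\phi_{i_l}^\top\succeq\tfrac12W\Big(\sum_lp_l\Big)-2(\ln d)\,W(d\pi).$$

We first feed this rule $\lceil4d\ln d\rceil$ copies of $\pi$, followed by $d$ copies each of $\pi$, $\nu$ and $\upsilon$. After that we feed it the increment of each top-up. The resulting list has length at most $R=\lceil4d\ln d\rceil+4d$ and always satisfies

$$V:=\sum_l\phi_{i_l}\phi_{i_l}^\top\succeq\tfrac12W(x).\tag{2}$$

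### 5.2 Confidence Intervals

Earlier estimates decide where the agent goes and hence which requests arrive. The list therefore depends on the noise. We control this dependence with a few independent copies of the data. Set

$$n_\epsilon=1+\lceil\log_2(2/\epsilon)\rceil,\qquad Q=(d+1)Nn_\epsilon,\qquad L=2+\big\lceil\sqrt{2\log_3d}\,\big\rceil,$$

$$\Lambda=\ln(4QL/\delta),\qquad \gamma_j=3^{L-j}\sqrt\Lambda .$$

Given data vectors $y^1,\dots,y^L$, we keep corrections $z_1,\dots,z_L$. They start at zero and persist between queries. For a unit query vector $w$, write $a_j=\langle w,y^j-z_j\rangle$. For $j=L-1,\dots,1$ in turn, run

$$\text{while }|a_j-a_{j+1}|>2\gamma_j:\qquad z_j\leftarrow z_j+\operatorname{sign}(a_j-a_{j+1})\,\gamma_jw.\tag{3}$$

Each update moves $a_j$ toward $a_{j+1}$ by $\gamma_j$, so the loop ends. The answer is $a_1$.

**Lemma 5.** Let $y^1,\dots,y^L$ be independent with common mean $\vartheta$, and suppose that $\mathbb E e^{\langle z,y^j-\vartheta\rangle}\le e^{\|z\|^2/2}$ for all $z$. At most $Q$ unit vectors are queried, each a deterministic function of the earlier answers. Suppose that there are at most $Q^d$ fixed sets, called *menus*, of at most $Q$ vectors each, such that the queries of any run lie in one menu. Then, with probability at least $1-\delta$, the answer to every query $w$ is within $3^L\sqrt\Lambda$ of $\langle w,\vartheta\rangle$.

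For each list entry $i_l$, the agent collects a *batch* at that state. A batch consists of $L$ groups of

$$B=\big\lceil16\cdot9^L\Lambda\rho/\xi^2+M^2R/\xi^4\big\rceil$$

measurements each. All other measurements are ignored.

Let $\chi$ equal $\mu^{-1}$ on $\mu(\mathcal I)$, extended to $\mathbb R$ along its tangents at the endpoints. Coordinate $(l,i_l)$ of $y^j$ is $\xi\sqrt{B/2}$ times $\chi$ of the mean of group $j$ in batch $l$.

To estimate $u_s$, let $c$ have entries $\phi_{i_l}^\top V^{-1}\phi_s$ at the coordinates $(l,i_l)$ and zeros elsewhere. We query $c/\|c\|$ and multiply the answer by $\|c\|/(\xi\sqrt{B/2})$ to obtain $\hat u_s$. If $\phi_s=0$, we set $\hat u_s=0$.

**Lemma 6.** With probability at least $1-\delta$, every estimate made for a met request $(s,\eta)$ satisfies $|\hat u_s-u_s|\le\eta$.

### 5.3 Prediction and Exploration of the Safe Space

**Classification.** Each seen state outside $S_0$ is classified at most once. To classify a set of states, run the following steps for $\eta=1,\frac12,\frac14,\dots$ until none is undecided.

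1. Make top-ups until $(s,\eta)$ is met for every undecided $s$.
2. Collect the new batches.
3. Estimate each undecided $s$. *Accept* it if $\hat u_s\ge u_h+\eta$. Otherwise, *reject* it if $\hat u_s<u_h+\epsilon-\eta$.

Every state is decided once $\eta\le\epsilon/2$, so there are at most $n_\epsilon$ levels.

The agent begins with two depth-first tours of $S_0$, one to read its features and one to collect the initial batches. It then moves in one of two modes.

**Excursions.** Let $\mathcal X$ be the visited set. The *frontier* consists of the accepted states outside $\mathcal X$ that are adjacent to $\mathcal X$. Distances to frontier states are measured along paths that otherwise stay in $\mathcal X$. While some frontier state is within distance $D$ of $s_0$, the agent does the following.

1. It walks to such a state along a shortest path.
2. It repeatedly walks to the nearest frontier state, as long as these further walks total at most $D$ steps.
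3. It retraces its route to $s_0$.

All newly seen states are classified after the initial tours and upon each first visit to a state. Each new batch is fetched by a shortest round trip inside $\mathcal X$.

**Sweeps.** The agent performs $\lceil D/k\rceil$ rounds. In each round it first classifies all unclassified states seen so far, using one tour of $S_0$ per level. It then makes a depth-first tour of the component of $s_0$ among the seed and accepted states.

When it finishes, the agent stays at $s_0$.

**Lemma 7.** Suppose that $\rho\ge\rho_0$ and that the event of Lemma 6 holds. Then the hypotheses of Lemma 3 hold, and the agent visits all of $Z_\epsilon$ without leaving $Z_0$. It makes $O(n\ln(2n)+DK)$ moves with excursions and $O(n\,n_\epsilon\lceil D/k\rceil)$ moves with sweeps.

## 6 Theoretical Analysis

We now state the lower bound and the upper bound. Write $\mathcal C=\mathcal C(n,D,d,\tau,t^\circ)$.

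**Theorem 1.** There is a universal constant $c>0$ with the following property. Suppose that

$$3k\le D\le n/2,\qquad 2\le d\le n/2,\qquad 16\le\tau\le t^\circ,\qquad t^\circ\ge24d/\epsilon^2 .$$

For every agent that is $\delta$-safe on $\mathcal C$, there is an instance in $\mathcal C$ with at most $n$ states, linear links and Gaussian noise such that:

- one state of $Z_\epsilon$ has reward $1$, and all other states have reward at most $1/2$;
- with probability at least $1/2$, the agent has not seen that state by time $c\,\Gamma$.

This holds even if the agent is told the reward coefficient.

The proof is in Appendix E. In outline, we apply Lemma 2(iii) with $q\approx d$ and $P\approx D$. The budget $\tau$ allows $m\approx\tau/G$, so the agent needs about $\min\{d\tau/G,\ GD\}$ steps. This is largest at $G\approx\sqrt{d\tau/D}$. Gates must be $k$ apart, which limits $G$ to about $n/k$.

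Up to constant factors, the hypotheses say that the sensor range is smaller than the radius and that the parameters obey the relations that hold on every instance.

**Theorem 2.** Given the parameters of $\mathcal C$, one can choose $\rho$ and the mode so that the following holds on every instance in $\mathcal C$. With probability at least $1-\delta$, SE-OD never visits an unsafe state and visits all of $Z_\epsilon$ within

$$\kappa\,(\Gamma+M^2d^2)\ \text{ steps},\qquad \kappa=\xi^{-4}\,e^{O(\sqrt{\log d})}\,\operatorname{polylog}\!\big(N/(\epsilon\delta)\big).$$

The proof is in Appendix E. Up to the factor $\kappa$, the measurements cost $d\rho$ and the return trips cost $D\tau/\rho$. Balancing these gives the term $\sqrt{d\tau D}$. For linear links and $N$ polynomial in $n$, the two theorems determine the minimax time up to $\kappa$ in the range of Theorem 1.

**From exploration to near-optimality.** An unknown linear reward, with noise as in Assumption 4, adds only a separate term. After exploring, the agent takes a Kiefer–Wolfowitz design on the visited set, scales it to mass $2d\ln(2n/\delta)/\epsilon_r^2$, rounds up, and collects fresh rewards in one tour. This takes $O(n+d\ln(n/\delta)/\epsilon_r^2)$ steps.

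The design is fixed before these rewards are drawn. By a union bound, least squares is then $\epsilon_r$-accurate on all visited states with probability at least $1-\delta$. Planning inside the visited set loses at most $2\epsilon_r$ per step, on average over the horizon, against any policy confined to $Z_\epsilon$.

## 7 Example: A Grid World

The loss from local sensing appears on a single row of cells, with actions *left*, *right* and *stay*.

**Corollary 1.** Fix $\delta\le1/8$. Let $d\ge6$, $1\le k\le d$ and $\epsilon=d^{-1/4}/8$. There is a family of linear instances of dimension $d$, on a row of $\Theta(d)$ cells, with the following properties.

- With the whole feature map visible, a $\delta$-safe agent visits all of $Z_\epsilon$ within $d^{1+o(1)}$ steps with probability at least $1-\delta$.
- With sensor range $k$, the best worst-case time for the same guarantee is at least $c\min\{d^{3/2},d^2/k\}$ and at most $d^{o(1)}\min\{d^{3/2},d^2/k\}$.

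*Proof.* Take $\mathcal F$ with a path as its seed and

$$b=1,\quad q=d-1,\quad P=d,\quad m=256\sqrt d,\quad J=\lfloor\min\{\sqrt d,\,d/k\}\rfloor.$$

Lemma 2(iii) gives the lower bound. By Lemma 1, we may use $n=4d$, $D=3d$ and $\tau=512d$. Theorem 2 gives both upper bounds, the first by taking the sensor range to be $n$. ∎

Thus a sensor of range $\sqrt d$ gives the same exponent as a sensor of range one.

## 8 Conclusion

We determined, up to $d^{o(1)}$ and logarithmic factors, the minimax time for safe exploration with local linear features, reversible dynamics and a spanning seed. The time to learn the whole model can be replaced by the cost $\tau$ of the relevant directions only at the price of the extra term $\Gamma_0$.

Several questions remain. Our algorithm takes the class parameters as input, and we have not shown that its $M^2d^2$ term is necessary. The benchmark $\tau$ counts only measurements in the seed, and a benchmark that also uses newly certified states may lead to a different rate. We have not treated irreversible dynamics.

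# Appendices

## A. Lemmas on Gated Corridors

### A.1. Proof of Lemma 1

By Cauchy–Schwarz, if $\phi=\sum_ic_i\phi_i$ and $\sum_ic_i^2/x_i\le a^2$, then $\phi\phi^\top\preceq a^2W(x)$.

Put weight $m$ on $s_0$ and on each probe whose label is used. The total weight is $(G+1)m\le2Gm$. The feature of the gate labeled $i$ equals

$$\tfrac1{2\alpha}\,\phi_{o_i}+\big(\tfrac12+2\Delta-\tfrac1{2\alpha}\big)\,\phi_{s_0}.$$

Since $\frac12+2\Delta\le1\le\frac1{2\alpha}$, both coefficients have absolute value at most $\frac1{2\alpha}$. Hence $\sum c_i^2/x_i\le1/(2\alpha^2m)\le\Delta^2$, and $\Delta$ is the gap of every gate in every instance of $\mathcal F$.

Every other state outside the seed has either feature $\phi_{s_0}$ and gap $1/4$, or feature $2\phi_{s_0}$ and gap $3/4$. Weight $16$ on $s_0$ suffices for both. This proves the bounds on $\tau(\mathcal M)$.

For $t^\circ(\mathcal M)$, the case $q=0$ is immediate. Otherwise put weight $w=2/(\alpha\epsilon)^2$ on each probe and $(q+1)w$ on $s_0$. For any $v$, we have $(v_0/2+\alpha v_i)^2\ge\alpha^2v_i^2/2-v_0^2/4$, so

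$$v^\top W(x)v\ge wv_0^2/4+\epsilon^{-2}\sum_{i\ge1}v_i^2\ge\epsilon^{-2}\|v\|^2.$$

The total weight is at most $3qw=6q\max\{m,4/\epsilon^2\}$. ∎

### A.2. Proof of Lemma 2

Run the agent with $\theta=e_0$, no goal, and a uniformly random labeling. It suffices to show that the expected number of tips seen by time $T$ is at most $b/2$. Indeed, making a uniformly random tip the goal does not change the run until that tip is seen. The goal is then seen by time $T$ with average probability at most $1/2$, so some labeling and tip satisfy the claim.

**Case (i).** Seeing a tip requires at least $P$ moves along its arm. Hence at most $T/P=b/2$ tips are seen.

**Hasty gates.** Call the gate labeled $i$ *hasty* if the agent first enters it by time $T$, after at most $m/256$ visits to $o_i$. We claim that this has probability at most $1/4$ for every labeling.

Draw in advance a sequence of measurements for each state, to be revealed on successive visits. The event is determined by:

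- the agent's randomness and the reward sequences;
- the safety sequences of all states other than this gate and $o_i$;
- the first $\lfloor m/256\rfloor$ safety measurements at $o_i$.

Only the last item has different laws under $e_0$ and $\theta^{(i)}$. Their Kullback–Leibler divergence is at most $\frac m{256}\cdot\frac12\cdot\frac{16}m=\frac1{32}$, so Pinsker's inequality bounds their total variation distance by $1/8$. Under $\theta^{(i)}$, the event is a safety violation and has probability at most $\delta\le1/8$. The claim follows.

**Case (ii).** The tip is first seen when the gate is entered. If this happens by time $m/256$, the gate is hasty.

**Case (iii).** Call a gate *anticipated* if it is first seen by time $T$ and its probe has by then been visited more than $m/256$ times.

Condition on the history up to the move that brings a given gate into view. This history does not depend on the unseen labels. The gate's label is therefore uniform on the labels not yet seen, of which there are at least $q-G\ge q/2$. At most $256T/m$ probes have had more than $m/256$ visits. So the gate is anticipated with probability at most $512T/(mq)\le1/8$.

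Now consider a gate at position $P+jk$ that is entered by time $T$ and is neither hasty nor anticipated. The agent must visit its probe between first seeing it and first entering it. These two times are the first arrivals at positions $P+(j-1)k$ and $P+jk$ of its arm. Between them, the agent therefore makes at least $2P$ moves along that arm.

These sets of moves are disjoint for different gates. Gates in one arm use disjoint time intervals, and gates in different arms use different edges. Hence there are at most $T/(2P)\le G/8$ such gates.

The expected number of gates entered by time $T$ is thus at most $G/4+G/8+G/8=G/2$. Seeing a tip requires entering all $J$ gates of its arm, so the expected number of tips seen is at most $b/2$. ∎

## B. Lemmas on Online Design

### B.1. Proof of Lemma 3

Let $x^*$ attain $\tau(\mathcal M)$, and put $\bar x=16x^*/\rho$. Since $\Delta_s\le4\eta$, every request satisfies $\phi_s\phi_s^\top\preceq\rho\eta^2W(\bar x)$. In a top-up (1), we therefore have

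$$\sum_i\bar x_i\omega_i=\frac{v^\top W(\bar x)v}{v^\top W(x)v}\ge\frac{(\phi_s^\top v)^2}{\rho\eta^2\,v^\top W(x)v}=\frac{\|\phi_s\|^2_{W(x)^{-1}}}{\rho\eta^2}>1 .$$

Also $\phi_i\phi_i^\top\preceq W(d\pi)\preceq W(x)$, so $\omega_i\le1$ and $\ln(1+\omega_i)\ge\omega_i/2$. Each top-up thus raises $\sum_i\bar x_i\ln(x_i/x_i^0)$ by at least $1/2$.

After $K\le d+1$ top-ups we have $x_i\le3d+K\le5d$, while $x_i^0\ge d/n$. Hence

$$K/2\le(16\tau/\rho)\ln(5n).$$

Since $\rho\ge\rho_0$, this rules out $K=d+1$ and proves the first claim.

For the second claim, $W(x)\succeq dW(\nu)\succeq dI/(\epsilon^2t^\circ)$. If $\rho\ge16t^\circ/d$, then

$$\|\phi_s\|^2_{W(x)^{-1}}\le\epsilon^2t^\circ/d\le\rho\epsilon^2/16\le\rho\eta^2,$$

so every request is already met. ∎

### B.2. Proof of Lemma 4

Let $A=W(d\pi)^{-1/2}$ and $X_i=A\phi_i\phi_i^\top A$, so that $0\preceq X_i\preceq I$. Given a distribution $p$, put $\bar X=\sum_ip_iX_i$ and $Y_i=\bar X/4-X_i/2$. Then $\|Y_i\|\le1$, and for $i\sim p$,

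$$\mathbb EY_i=-\tfrac14\bar X,\qquad \mathbb EY_i^2=\tfrac14\mathbb EX_i^2-\tfrac3{16}\bar X^2\preceq\tfrac14\bar X.$$

Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\mathbb Ee^{Y_i}\preceq I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{S+Y}\le\operatorname{tr}(e^Se^Y)$ for symmetric $S$ and $Y$. It gives $\mathbb E\operatorname{tr}e^{S+Y_i}\le\operatorname{tr}e^S$.

Let $S$ be the sum of the matrices $Y$ chosen so far. The rule picks the $i$ that minimizes $\operatorname{tr}e^{S+Y_i}$. Then $\operatorname{tr}e^S\le d$ at all times, so $S\preceq(\ln d)I$. Multiplying by $A^{-1}$ on both sides and rearranging proves the lemma. ∎

## C. Lemmas on Confidence Intervals

### C.1. Proof of Lemma 5

Write $\zeta^j=y^j-\vartheta$ and $\Phi_j(z)=\langle z,\zeta^j\rangle-\|z\|^2/2$. If $z$ is independent of $y^j$, Markov's inequality gives $\Pr(\Phi_j(z)>a)\le e^{-a}$.

**Records.** A *record* $U$ is a finite sequence of pairs $(t,\sigma)\in\{1,\dots,Q\}\times\{\pm1\}$. Since $e^\Lambda\ge4Q$, we have $\sum_Ue^{-\Lambda|U|}\le2$.

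For $1\le j<L$ and a record $U$, consider the following simulated run. During query $t$, the vector $z_j$ receives $\sigma\gamma_j$ times the current query for each pair $(t,\sigma)$ in $U$. The copies below $j$ follow (3).

Let $w_t^{j,U}$ be the $t$-th query of this run, or zero if there is none. It depends only on $y^1,\dots,y^j$. If $U$ lists the actual updates of $z_j$ before query $t$, then the first $t$ simulated queries equal the actual ones.

**A good event.** Consider the following three statements.

(a) For every menu $\{v_1,v_2,\dots\}$, padded with zeros, and every record $U'$,
$$\Phi_1\Big(\gamma_1\sum_{(t,\sigma)\in U'}\sigma v_t\Big)\le(d+|U'|+1)\Lambda.$$

(b) For $2\le j<L$ and all records $U,U'$,
$$\Phi_j\Big(\gamma_j\sum_{(t,\sigma)\in U'}\sigma w_t^{j-1,U}\Big)\le(|U|+|U'|+1)\Lambda.$$

(c) For all $t\le Q$ and all records with $|U|\le1$, we have $|\langle w_t^{L-1,U},\zeta^L\rangle|\le3\sqrt\Lambda$.

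By independence and union bounds, (a) fails with probability at most $2e^{-\Lambda}$, and (b) fails with probability at most $4e^{-\Lambda}$ for each $j$. Statement (c) fails with probability at most $2Q(1+2Q)e^{-9\Lambda/2}\le e^{-\Lambda}$. The total is at most $4Le^{-\Lambda}\le\delta$. Assume from now on that all three statements hold.

**Consequences of an accurate last copy.** Call a query $w$ *good* if $|\langle w,\zeta^L\rangle|\le3\sqrt\Lambda=\gamma_{L-1}$. On a good query, downward induction shows that the final value of $a_j$ is within $2\gamma_j+\gamma_j=\gamma_{j-1}$ of $\langle w,\vartheta\rangle$. In particular, the answer has error at most $\gamma_0=3^L\sqrt\Lambda$.

Moreover, at each update of $z_j$ with sign $\sigma$ during a good query,

$$\sigma\langle w,\zeta^j-z_j\rangle=\sigma\big(a_j-\langle w,\vartheta\rangle\big)>2\gamma_j-\gamma_j=\gamma_j.$$

The update therefore raises $\Phi_j(z_j)$ by $\sigma\gamma_j\langle w,\zeta^j-z_j\rangle-\gamma_j^2/2\ge\gamma_j^2/2$.

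**Every query is good.** Suppose that all queries before query $t$ are good. Let $F_j$ count the updates of $z_j$ during them, and put $F_0=d$. Applying (a) and (b) to the actual updates gives

$$F_j\gamma_j^2/2\le(F_{j-1}+F_j+1)\Lambda\qquad(1\le j<L).$$

Since $9^a/2-1\ge3^a$ for $a\ge1$, this yields $F_j\le(F_{j-1}+1)/3^{L-j}$. It follows that $F_j-\frac12\le(F_{j-1}-\frac12)/3^{L-j}$. Iterating,

$$F_{L-1}\le\tfrac12+d\,3^{-L(L-1)/2}\le\tfrac32 .$$

So the actual record of $z_{L-1}$ has length at most one, and (c) shows that query $t$ is good. ∎

### C.2. Proof of Lemma 6

Draw in advance $B$ independent measurements for every copy $j$, position $l\le R$ and state $i\in S_0$. Reveal them when batch $l$ is collected at $i$. By Assumption 4, this does not change the law of the run. It defines $y^j$ on all coordinates $(l,i)$, although the algorithm reads only the collected ones.

**The data.** Let $\bar y$ be a group mean at state $i$. The function $\chi$ is $1/\xi$-Lipschitz and $\chi'$ is $M/\xi^3$-Lipschitz. Since $\operatorname{Var}\bar y\le1/B$,

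$$|\mathbb E\chi(\bar y)-u_i|\le M/(2\xi^3B).\tag{4}$$

With an independent copy $\bar y'$, Jensen's inequality and symmetry give

$$\mathbb Ee^{\lambda(\chi(\bar y)-\mathbb E\chi(\bar y))}\le\mathbb E\cosh\!\big(\lambda(\chi(\bar y)-\chi(\bar y'))\big)\le\mathbb E\cosh\!\big(\lambda(\bar y-\bar y')/\xi\big)\le e^{\lambda^2/(\xi^2B)}.$$

Thus the coordinates of $y^j$ are independent and, after centering, 1-sub-Gaussian.

**The queries.** On a fixed instance, each query is a deterministic function of the earlier answers, whether or not those answers are accurate. There are at most $Nn_\epsilon\le Q$ queries.

A query is determined by a state and the current list. The initial list is fixed, and the halting rule allows at most $d$ further entries. There are therefore at most $(N+1)^d\le Q^d$ final lists. Each gives a menu of at most $(d+1)N\le Q$ vectors, so Lemma 5 applies.

**The error.** For a met request, $\sum_lc_{l,i_l}\phi_{i_l}=\phi_s$, and (2) gives $\|c\|^2=\|\phi_s\|^2_{V^{-1}}\le2\rho\eta^2$. Using Lemma 5, inequality (4) and $\|c\|_1\le\sqrt R\|c\|$, we obtain

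$$|\hat u_s-u_s|\le\frac{2\cdot3^L\sqrt{\rho\Lambda}}{\xi\sqrt B}\,\eta+\frac{M\sqrt{2\rho R}}{2\xi^3B}\,\eta .$$

The first term is at most $\eta/2$ by the definition of $B$. So is the second, because the AM–GM inequality gives $B\ge2M\sqrt{\rho R}/\xi^3$. ∎

## D. Lemma on Exploration

### D.1. Proof of Lemma 7

**Classification.** An accepted state has $u_s\ge u_h$ and is safe. A rejected state has $u_s<u_h+\epsilon$, so $g(s)<h+\epsilon$ because $\dot\mu\le1$. Hence the agent stays in $Z_0$ and rejects no state of $Z_\epsilon$.

A state left undecided at level $\eta$ has $u_h+\epsilon-\eta\le\hat u_s<u_h+\eta$. This implies $\epsilon<2\eta$ and $|u_s-u_h|\le2\eta$, so $\Delta_s\le2\eta$. Its next request, at level $\eta/2$, therefore satisfies the hypothesis of Lemma 3. So does every request at level $1$. In particular, the agent never halts early.

The two initial tours take at most $4n$ moves.

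**Excursions.** Suppose that the agent finishes while some state of $Z_\epsilon$ is unvisited. Take a path of length at most $D$ from $s_0$ to that state inside $Z_\epsilon$. Its first unvisited state has been seen and accepted, so it is a frontier state within distance $D$ of $s_0$. This contradicts the stopping rule.

Every classification happens within distance $2D$ of $s_0$ inside $\mathcal X$. Fetching one batch therefore takes at most $6D$ moves, and all fetches take at most $6DK$.

Let $v_1,\dots,v_p$ be the visited states outside $S_0$, in order of first visit. For $i<p$, let $\lambda_i\le n$ be the distance from $v_i$ to the frontier just after the classification at $v_i$. For $j>i$, any path from $v_i$ to $v_j$ in the final visited set first leaves the current $\mathcal X$ at a frontier state. Its length is thus at least $\lambda_i$.

It follows that the states $v_i$ with $\lambda_i\ge a$, together with $v_p$, are pairwise at distance at least $a$ in the final visited set. That set has a closed tour of length at most $2n$. So at most $2n/a$ indices have $\lambda_i\ge a$, and summing over $a=1,\dots,n$ gives

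$$\sum_i\lambda_i\le2n(1+\ln n).$$

In every excursion except the last, the values $\lambda_i$ of its new states sum to more than $D$. Each excursion takes at most $4D$ moves apart from fetches. The excursions therefore take at most $4D+8n(1+\ln n)$ such moves in total.

**Sweeps.** Measure depth from $s_0$ inside $Z_\epsilon$. If all states of depth at most $(j-1)k$ are visited before round $j$, then all states of depth at most $jk$ have been seen. Each of them is in the seed or is accepted, so round $j$ visits them. Hence $\lceil D/k\rceil$ rounds suffice, and each takes at most $2n(n_\epsilon+1)$ moves. ∎

## E. Main Theorems

### E.1. Proof of Theorem 1

Use a star as the seed, and set

$$P=\lfloor D/3\rfloor\ge\max\{k,D/6\},\qquad b^*=\lfloor n/(2D)\rfloor\ge n/(4D).$$

If $q\le d-1$, $b\le b^*$ and $Jk\le P$, every instance in $\mathcal F$ has dimension at most $d$, radius at most $D$, and at most $d+bD\le n$ states. We treat the three terms of $\Gamma$ in turn, checking $\mathcal F\subseteq\mathcal C$ by Lemma 1.

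**The term $n$.** Take $b=b^*$ and $J=q=0$. Then $\tau(\mathcal M)\le16\le\tau$ and $t^\circ(\mathcal M)=4/\epsilon^2\le t^\circ$. Lemma 2(i) gives $T\ge n/48$.

**The term $\tau$.** If $\tau<1536$, the first case covers this term. Otherwise take $b=J=q=1$ and $m=\tau/6$. Then $\tau(\mathcal M)\le\tau$ and $t^\circ(\mathcal M)\le\max\{\tau,24/\epsilon^2\}\le t^\circ$. Lemma 2(ii) gives $T=\tau/1536$.

**The term $\Gamma_0$.** If $\Gamma_0<1536(n+\tau)$, the first two cases suffice. Otherwise take

$$q=d-1,\qquad m=\frac{\Gamma_0}{6d}\ge256,\qquad b=b^*,\qquad J=\min\Big\{\Big\lfloor\frac Pk\Big\rfloor,\Big\lfloor\frac{\Gamma_0}{bD}\Big\rfloor\Big\}\ge1 .$$

We have $\lfloor P/k\rfloor=\lfloor D/(3k)\rfloor\ge D/(6k)$ and $\Gamma_0\le nD/k$. Hence

$$\frac{\Gamma_0}{24D}\le G\le\frac{\Gamma_0}D .$$

Next, $\Gamma_0^2\le d\tau D\le dD\Gamma_0/1536$, so $G\le d/1536\le q/2$. Lemma 1 gives

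$$\tau(\mathcal M)\le2Gm\le\frac{\Gamma_0^2}{3dD}\le\tau,\qquad t^\circ(\mathcal M)\le\max\{\Gamma_0,\,24d/\epsilon^2\}\le t^\circ .$$

Lemma 2(iii) now applies. Since $mq\ge\Gamma_0/12$ and $GP\ge\Gamma_0/144$, it gives $T\ge\Gamma_0/49152$.

The largest of the applicable values of $T$ is at least $c\,\Gamma$ for a universal $c>0$. The reward coefficient is the same throughout each family, so revealing it does not affect the argument. ∎

### E.2. Proof of Theorem 2

Work on the event of Lemma 6, which has probability at least $1-\delta$. For any $\rho\ge\rho_0$, Lemma 7 gives safety and coverage of $Z_\epsilon$.

The batches take at most $RLB$ steps. Since $R=O(d\ln(2d))$ and $9^L=O(e^{O(\sqrt{\log d})})$, this is at most $\kappa(d+d\rho+M^2d^2)$ for some $\kappa$ of the stated form. Note that $d\le|S_0|\le n$ and $d\rho_0=32\tau\ln(5n)$. We choose $\rho$ and the mode according to which term attains $\Gamma_0$.

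- **If $\Gamma_0=t^\circ$,** use excursions with $\rho=\max\{\rho_0,16t^\circ/d\}$. Lemma 3 gives $K=0$.
- **If $\Gamma_0=\sqrt{d\tau D}$,** use excursions with $\rho=\max\{\rho_0,\sqrt{\tau D/d}\}$. Lemma 3 gives $DK\le32\ln(5n)\sqrt{d\tau D}$.
- **If $\Gamma_0=nD/k$,** use sweeps with $\rho=\rho_0$. The agent makes $O(n_\epsilon(n+nD/k))$ moves.

In each case, both $d\rho$ and the number of moves in Lemma 7 are at most $\Gamma$ times a logarithmic factor. Absorbing that factor into $\kappa$ completes the proof. ∎
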